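# Stochastic dominance given which covariates? Sharp bounds on the survivor average causal effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds on the survivor average causal effect are often tightened by assuming that always-survivors have stochastically larger outcomes than other survivors. The content of this assumption changes with the covariates on which it is conditioned. We ask what can be concluded if it holds for some unknown stratification of the covariates, or for every stratification. Under monotonicity, the first version gives a bound that is sharp under an overlap condition. The second version is testable. We give its complete testable implication in closed form, and sharp bounds for any square-integrable outcome, with or without monotonicity. These bounds can determine the sign of the effect when no choice of covariates in the usual bound does so. Integrating over outcome thresholds approximates the sharp bound to second order and is exact in a class of linear models, but is not exact in general. We also give a lower confidence limit whose validity requires no smoothness and no restriction on the number of covariates.

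## 1 Introduction

An outcome is 'truncated by death' when it exists only for subjects who survive, or, in labor applications, who are employed. Survivors in the two arms of an experiment are then different populations. The usual target is the survivor average causal effect (SACE), the mean effect in the principal stratum that would survive under both treatments (Frangakis and Rubin, 2002).

Zhang and Rubin (2003) bounded the SACE under monotonicity of survival and under stochastic dominance of the always-survivors over the other survivors. Imai (2008) established sharpness. Blanco et al. (2013) worked with mean dominance, and Huber and Mellace (2015) treated other strata. Covariates were used by Grilli and Mealli (2008), Lee (2009), Long and Hudgens (2013) and Semenova (2025). Semenova et al. (2026) recently obtained sharp covariate-adjusted bounds without monotonicity. Chen et al. (2024) imposed dominance conditionally on covariates of any type, solved a linear program at each outcome threshold, and integrated the solutions.

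However, dominance is subject to Simpson's paradox. Dominance given one set of covariates neither implies nor follows from dominance given another. Lafférs (2013) made the corresponding point about monotone treatment selection. Bounds computed with different covariates therefore rest on different assumptions and need not be nested. For the National Supported Work data, Chen et al. (2024) report a lower bound of 0.080 without covariates, 0.073 with all of them, and values from 0.049 to 0.098 with one at a time. The usual argument for dominance, that always-survivors are healthier or more able, does not say which of these to use.

We therefore ask what follows when dominance holds for *some* stratification, and what follows when it holds for *every* stratification. The first assumption is weaker than any fixed choice of covariates. The second is what an analyst needs if any choice is to be legitimate. To our knowledge neither has been studied. Our contributions are as follows.

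1. We bound the SACE under the first assumption and give a condition for sharpness.
2. Under the second, we characterize the compatible data and obtain sharp bounds. Without monotonicity, the outcomes then also restrict the proportion of always-survivors.
3. We determine how closely integration over thresholds approaches the sharp bound, and obtain a closed form in linear models.
4. We show that the second assumption improves finite-sample inference without smoothness conditions, whereas dominance given a continuous covariate does not.

The closest mathematical work concerns maximizing the expected product of two conditional means. This problem arises in insider trading (Rochet and Vila, 1994) and information disclosure (Rayo and Segal, 2010). Kramkov and Xu (2022) developed its duality theory using the functions of Fitzpatrick (1988). We use their duality theorem and their two-point criterion at each single threshold. What is new is the identification problem, in which all thresholds must come from one distribution.

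Section 2 sets out the problem. Sections 3 and 4 treat the two assumptions. Section 5 concerns estimation, Section 6 gives numerical examples, and Section 7 concludes. Proofs are in Appendix A.

## 2 The 'truncation by death' problem with covariates

Let $Z\in\{0,1\}$ be the treatment and $S(z)$ the potential survival status. The potential outcome $Y(z)$ is defined when $S(z)=1$ and is square-integrable. The stratum $G$ is $g_0$ (always-survivor), $g_1$ (protected), $g_2$ (harmed) or $g_3$ (doomed) according as $\{S(1),S(0)\}$ is $(1,1)$, $(1,0)$, $(0,1)$ or $(0,0)$. We suppose that $\Pr(G=g_0)>0$, and define
$$\mathrm{SACE}=E\{Y(1)-Y(0)\mid G=g_0\}.$$

The covariate $W$ takes values in a standard Borel space, and $P_{1\cdot zw}=\Pr(S=1\mid Z=z,W=w)$. A *stratification* is a measurable function $V$ of $W$. A *subgroup* is an event $B$ of positive probability determined by $W$. We assume throughout that the distribution of $W$ has no atoms. Discrete covariates are included by appending an independent uniform variable, so that a subgroup may contain any fraction of each cell.

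**Assumption 1 (SUTVA).** There is no interference, $S=S(Z)$, and $Y=Y(Z)$ when $S=1$.

**Assumption 2 (Randomization).** $Z\perp\{W,S(1),S(0),Y(1),Y(0)\}$ and $0<\Pr(Z=1)<1$.

**Assumption 3 (Monotonicity).** $S(1)\ge S(0)$ almost surely.

**Assumption 4 (Stochastic dominance given $V$).** For every $y$, almost surely,
$$\Pr\{Y(1)>y\mid g_0,V\}\ge\Pr\{Y(1)>y\mid g_1,V\},$$
$$\Pr\{Y(0)>y\mid g_0,V\}\ge\Pr\{Y(0)>y\mid g_2,V\}.$$
An inequality is void when one of its strata has conditional probability zero.

A law of the potential variables is *compatible* if it reproduces the observed law. The *identified set* consists of the values of the SACE over compatible laws that satisfy the stated assumptions. Its endpoints are the sharp bounds.

Except in Section 4.3 we maintain Assumptions 1–3, so only the first inequality matters. From now on, $E$, cov and sd refer to the population with $S(1)=1$, in which we write $Y=Y(1)$ and $A=I(G=g_0)$. The following functions of $W$ are identified:
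$$\rho=E(A\mid W)=\frac{P_{1\cdot0W}}{P_{1\cdot1W}},\qquad H_y=E\{I(Y>y)\mid W\},\qquad \mu=E(Y\mid W).$$
The covariance $c_y=\operatorname{cov}\{A,I(Y>y)\mid W\}$ is not identified. Put $\bar\rho=E\rho$, $\rho_V=E(\rho\mid V)$ and $\bar c_y=\min(\rho,H_y)-\rho H_y$. With $\mu_0$ the mean outcome of the control survivors, define
$$L(V)=\frac{E(\rho_V\mu)}{\bar\rho}-\mu_0,\qquad R=L(W)+\frac1{\bar\rho}\int E\bar c_y\,dy .$$

**Proposition 2.1.** *Under Assumptions 1–3,*
$$\mathrm{SACE}=L(W)+\frac1{\bar\rho}\int Ec_y\,dy\le R.\tag{2.1}$$
*Assumption 4 holds given $V$ if and only if*
$$E(c_y\mid V)+\operatorname{cov}(\rho,H_y\mid V)\ge0\quad\text{for every }y,\tag{2.2}$$
*and it then implies $\mathrm{SACE}\ge L(V)$.*

These are the known bounds in our notation. $L(V)$ is the lower bound in Theorem 4.4 of Chen et al. (2024) with covariate $V$, and $R$ is the covariate-adjusted trimming bound of Lee (2009). We write $L(\emptyset)$ for the unadjusted lower bound.

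## 3 Nonparametric bounds with stochastic dominance for some stratification

**Assumption 5.** Assumption 4 holds given at least one stratification, which need not be known.

We first introduce some notation. An *increasing curve* is a set $\Gamma\subset\mathbb R^2$ that is maximal subject to $(s-s')(t-t')\ge0$ for all $(s,t),(s',t')\in\Gamma$. For a square-integrable function $h$ of $W$, let
$$\varphi_\Gamma(u,v)=\sup_{(s,t)\in\Gamma}(s-u)(v-t),\qquad J(h)=\min_\Gamma E\varphi_\Gamma(\rho,h).$$
By maximality, $\varphi_\Gamma\ge0$. It is the largest area of a rectangle whose descending diagonal joins $(u,v)$ to the curve. Thus $J(h)$ is the residual of a monotone fit to $(\rho,h)$, with area as the loss.

Let $M=\{L(\emptyset)+L(W)\}/2$. Some results require that the law of $Y$ given $W=w$ have a density $r(w,y)$ with respect to the marginal law of $Y$. Writing osc for supremum minus infimum over $w$, we then put
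$$\epsilon=\operatorname{osc}\rho,\qquad \eta=\sup_y\operatorname{osc}r(\cdot,y),\qquad \kappa=\inf_{w,y}\min\{\rho(w),1-\rho(w)\}\,r(w,y).$$
Here $\epsilon$ and $\eta$ measure how strongly $W$ predicts the stratum and the outcome, and $\kappa$ measures overlap.

**Theorem 3.1.** *Let Assumptions 1–3 hold.*

*(a) The infimum and supremum of $L(V)$ over all stratifications are*
$$L_{\rm some}=L(W)-J(-\mu)/\bar\rho\qquad\text{and}\qquad L(W)+J(\mu)/\bar\rho .$$
*Every value strictly between them is attained by a finite stratification. Both lie within $\operatorname{sd}(\rho)\operatorname{sd}(\mu)/(2\bar\rho)$ of $M$.*

*(b) Under Assumption 5, $L_{\rm some}\le\mathrm{SACE}\le R$. These bounds are sharp if $\epsilon\eta\le4\kappa$.*

The proof is in Appendix A.3. Part (a) translates the duality of Kramkov and Xu (2022), and says how far a search over specifications can move the usual bound. By part (b), not knowing the right stratification lowers that bound by at most $\operatorname{sd}(\rho)\operatorname{sd}(\mu)/\bar\rho$.

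## 4 Nonparametric bounds with stochastic dominance in every subgroup

**Assumption 6.** Assumption 4 holds given every stratification.

By Lemma A2, this is equivalent to dominance within every subgroup. It is inherited by any coarsening of $W$, so under this assumption additional covariates never widen the sharp bounds.

### 4.1 Monotonicity

Consider the following condition on the observed law. For every $y$, and all $w,w'$ in a set of probability one,
$$\sqrt{\bar c_y(w)}+\sqrt{\bar c_y(w')}\ \ge\ \sqrt{\big[\{\rho(w')-\rho(w)\}\{H_y(w)-H_y(w')\}\big]_+}.\tag{4.1}$$

Call a family $\boldsymbol\Gamma=(\Gamma_x)_{x\in\mathbb Q}$ of increasing curves *admissible* if $\varphi_{\Gamma_x}(\rho,H_x)\le\bar c_x$ almost surely for each $x$. With the quantile loss $\chi_\rho(d)=\rho d_++(1-\rho)(-d)_+$, define
$$c_y^{\boldsymbol\Gamma}=\sup_{x\in\mathbb Q}\big\{\varphi_{\Gamma_x}(\rho,H_x)-\chi_\rho(H_y-H_x)\big\},$$
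$$L_{\rm all}=L(W)+\frac1{\bar\rho}\ \inf_{\boldsymbol\Gamma\text{ admissible}}\int Ec_y^{\boldsymbol\Gamma}\,dy.\tag{4.2}$$

**Theorem 4.1.** *Under Assumptions 1–3, some compatible law satisfies Assumption 6 if and only if (4.1) holds. In that case the infimum in (4.2) is attained, and the identified set is $[L_{\rm all},R]$.*

*Moreover, $L_{\rm all}=L(W)$ if and only if, for every $y$ and all $w,w'$ in a set of probability one, $\rho(w)<\rho(w')$ implies $H_y(w)\le H_y(w')$.*

The proof is in Appendix A.4. Dominance given $W$ alone can never be refuted. Assumption 6 can be, and comparing covariate values two at a time detects every possible refutation. When it is not refuted, it strictly improves the bound of Chen et al. (2024) unless outcomes increase stochastically with $\rho$. The unknown in (4.2) is one planar curve per threshold, whatever the dimension of $W$.

### 4.2 Integration over thresholds

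The supremum over $x$ links the thresholds in (4.2). Optimizing each threshold separately and integrating, in the manner of Chen et al. (2024), gives the simpler quantity
$$L_{\rm int}=L(W)+\frac1{\bar\rho}\int J(H_y)\,dy .$$
By Lemma A1, this amounts to using the best stratification at each threshold. Let $D=E|Y-\operatorname{median}(Y)|$.

**Theorem 4.2.** *Let Assumptions 1–3 hold. If (4.1) holds, then*
$$\sup_VL(V)\le L_{\rm int}\le L_{\rm all}.\tag{4.3}$$
*If $2\epsilon\eta\le\kappa$ and $\kappa>0$, then (4.1) holds and*
$$0\le L_{\rm all}-L_{\rm int}\le\frac{(\epsilon\eta)^2D}{\kappa\bar\rho}.\tag{4.4}$$

The proof is in Appendix A.5. The gain $L_{\rm int}-L(W)$ can be of order $\epsilon\eta$, so the error in (4.4) is of second order. Examples 1 and 4 show that both inequalities in (4.3) can be strict.

For an exact formula, let $X\in\mathbb R^d$ be a function of $W$ with mean zero, identity covariance, and $E(X\mid e^\top X)=ee^\top X$ for every unit vector $e$. This holds for every standardized scalar and every standardized elliptical vector. Suppose that
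$$\rho=\bar\rho+a^\top X,\qquad r(W,y)=1+b(y)^\top X.\tag{4.5}$$
With a single binary covariate, (4.5) is no restriction.

**Theorem 4.3.** *Let Assumptions 1–3 and (4.5) hold, and suppose that*
$$|a|\,|b(y)|\,|X|^2\le\min(\rho,1-\rho)\,r(W,y)\quad\text{for all }y,\text{ almost surely}.\tag{4.6}$$
*Then (4.1) holds, and*
$$L_{\rm all}=L_{\rm int}=M+\frac{\operatorname{sd}(\rho)}{2\bar\rho}\int\operatorname{sd}(H_y)\,dy .$$
*The extremes of $L(V)$ are $M\pm\operatorname{sd}(\rho)\operatorname{sd}(\mu)/(2\bar\rho)$.*

The proof is in Appendix A.6. The best single stratification uses only the effect of $W$ on the mean outcome. The sharp bound also uses its effect on spread and shape. Consequently, mean dominance and stochastic dominance, which give the same lower bound when imposed given $W$, give different bounds when imposed in every subgroup.

### 4.3 Without monotonicity

We now drop Assumption 3. The proportion $\pi(w)=\Pr(G=g_0\mid W=w)$ is then unknown and satisfies
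$$\max(0,P_{1\cdot1w}+P_{1\cdot0w}-1)\le\pi(w)\le\min(P_{1\cdot1w},P_{1\cdot0w}).\tag{4.7}$$
Given $\pi$, apply the preceding definitions to the survivors of arm $z$, with $\rho(w)=\pi(w)/P_{1\cdot zw}$ and with the term $\mu_0$ omitted. Denote the resulting values of $L_{\rm all}$ and $R$ by $l_z(\pi)$ and $u_z(\pi)$. Let $\Pi$ be the set of functions $\pi$, not almost surely zero, that satisfy (4.7) and satisfy (4.1) in both arms.

**Theorem 4.4.** *Under Assumptions 1, 2 and 6, the identified set for $\pi$ is $\Pi$. The identified set for the SACE is the interval*
$$\bigcup_{\pi\in\Pi}\big[\,l_1(\pi)-u_0(\pi),\ u_1(\pi)-l_0(\pi)\,\big].$$

The proof is in Appendix A.7. Without dominance, the outcomes place no restriction on $\pi$ beyond (4.7) (Semenova et al., 2026, Proposition 2.1). The same is true under dominance given $W$. Under Assumption 6 they do restrict it, as Example 5 shows. This gives one answer to the request of Chen et al. (2024) for sharper information on the stratum proportions.

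**Remark 4.1.** With finitely many covariate cells and outcome values, the endpoints in Theorems 4.1 and 4.4 are values of second-order cone programs. Averaging over the appended uniform variable preserves condition (iii) of Lemma A2. The unknowns are therefore the probabilities of $g_0$ given arm, cell and outcome, and $\rho$ and $c_y$ are linear in them. Each constraint $\sqrt c+\sqrt{c'}\ge\sqrt{d_+}$ in Lemma A2 says that $c,c'\ge0$, $\zeta^2\le cc'$ and $c+c'+2\zeta\ge d$ for some $\zeta$. The ratio in the objective is removed by the usual Charnes–Cooper rescaling.

## 5 Estimation

Suppose that we observe $n$ independent subjects and that outcomes lie in $[0,1]$. Fix $\rho_0>0$, and let $\mathcal P$ be the class of laws that satisfy Assumptions 1–3 with $\bar\rho>\rho_0$.

**Proposition 5.1.** *Suppose that a statistic $\hat L$ satisfies $\Pr(\hat L\le\mathrm{SACE})\ge1-\alpha$ for every law in $\mathcal P$ with dominance given $W$. Then it does so for every law in $\mathcal P$.*

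Thus, without further conditions such as smoothness, dominance given a continuous covariate adds nothing to finite-sample inference. The proof uses a device familiar from Robins and Ritov (1997) and Shah and Peters (2020).

Assumption 6 behaves differently. Choose finite stratifications $V_y$, piecewise constant in $y\in[0,1]$, in advance or from a separate sample. Among the treated survivors in the same $V_y$-stratum as $w$, let $\hat H_y(w)$ be the fraction with $Y>y$, or zero if there are none. With $n_z$ survivors in arm $z$, define
$$\hat L_{\rm int}=\frac1{n_0}\sum_{i:Z_i=0,\,S_i=1}\Big\{\int_0^1\hat H_y(W_i)\,dy-Y_i\Big\},\qquad v_n=\frac1{n_0}+\frac1{2\rho_0n_1}.$$
Let $\mathbb E$ denote expectation over the sample, given $n_0,n_1\ge1$.

**Theorem 5.1.** *For every law in $\mathcal P$ that satisfies Assumption 6, and every choice of the $V_y$,*
$$\mathbb E(\hat L_{\rm int}-\mathrm{SACE})_+^2\le v_n .$$
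*Hence $\hat L_{\rm int}-\sqrt{v_n/\alpha}$ is a lower confidence limit of level $1-\alpha$. For each such law and each $k$, some choice with at most $k$ strata per threshold gives*
$$\mathbb E|\hat L_{\rm int}-L_{\rm int}|\le\sqrt{v_n}+\frac1{\bar\rho}\Big(\frac k{n_1}+\frac1{k^2}\Big).$$

Both results are proved in Appendix A.8. As with the dual bounds of Ji et al. (2023), a poor first stage costs width but not coverage.

## 6 Numerical studies

The following are exact population calculations. Examples 1–4 assume monotonicity, and their probabilities refer to treated survivors.

**Example 1 (a sign that no stratification determines).** Take two equally likely cells and $\mu_0=0.03$.

| Cell | $\rho$ | $\Pr(Y=-1)$ | $\Pr(Y=0)$ | $\Pr(Y=1)$ |
|---|---|---|---|---|
| 0 | 0.3 | 0.4 | 0.2 | 0.4 |
| 1 | 0.7 | 0.1 | 0.8 | 0.1 |

Since $\mu=0$, every stratification gives $L(V)=-0.03$. Mean dominance in every subgroup gives no more, because it holds when $A\perp Y\mid W$. Condition (4.6) holds with $|a|=0.2$ and $|b|=0.6$, and $\operatorname{sd}(H_y)=0.15$ on $[-1,1)$. Under Assumption 6 the identified set is $[0.03,0.37]$.

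**Example 2 (agreement that conceals sensitivity).** Let $W=(W_1,W_2)$ be uniform on the unit circle. Take $\rho=1/2+W_1/4$, $Y\in\{-1,1\}$, $\mu=W_2/2$ and $\mu_0=0$. Adjusting for neither, either or both coordinates gives the lower bound 0. Adjusting for $W_1\pm W_2$ gives $\pm1/16$. Theorems 3.1 and 4.3 apply, so the sharp lower bounds are $L_{\rm some}=-1/16$ and $L_{\rm all}=1/16$.

**Example 3 (refutation).** Take two cells with $\rho=(1\mp\delta)/2$, and a binary outcome with $\Pr(Y=1\mid W)=1-\rho$. Then $\bar c_0=(1-\delta)^2/4$, and (4.1) reads $\delta\le1/2$. Larger $\delta$ refutes Assumption 6. At $\delta=1/2$, Lemma A2 forces $c_0=\bar c_0$, so the SACE is point identified.

**Example 4 (integration is not exact, however weak the covariate).** Take cells $0,1,2$ with probabilities $p,p,q$, where $2p+q=1$, and let $Y\in\{0,1,2\}$.

| Cell | $\rho$ | $\Pr(Y=1)$ | $\Pr(Y=2)$ |
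|---|---|---|---|
| 0 | $(1+\delta)/2$ | $\delta^4$ | $1/2$ |
| 1 | $(1-\delta)/2$ | $\delta^4+\delta^5$ | $1/2$ |
| 2 | $(1-\delta)/2$ | $\delta^4$ | $1/2+\delta$ |

As $\delta\to0$, we have $\epsilon,\eta\to0$ and $\kappa\to1/2$ uniformly in $q$. Fix $\delta$ small enough for Theorem 4.2 to apply.

Suppose that $L_{\rm all}=L_{\rm int}$. An attaining law then minimizes $Ec_y$ at both thresholds, and by Remark 4.1 we may take $c_y$ constant on cells. Write $x_w=\sqrt{c_y(w)}$. By Lemma A2, the constraint at $y=1$ is $x_0+x_2\ge\delta$. At $y=0$ there is the additional constraint $x_0+x_1\ge\delta^3$.

For small $q$ the unique minimizers have $x_2=\delta-x_0$, with $x_0=q\delta/(p+q)$ at $y=1$ and $x_0=p\delta^3+q\delta$ at $y=0$. Hence $c_1(2)-c_0(2)\to\delta^4-\delta^6/4$ as $q\to0$. But every compatible law satisfies
$$c_1(2)-c_0(2)=E\{(\rho-A)I(Y=1)\mid\text{cell }2\}<\delta^4/2 .$$
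Thus $L_{\rm int}<L_{\rm all}$ for small $q$.

**Example 5 (outcomes restrict the proportions).** Drop monotonicity. In both arms, let the survival probability be 0.5 in cell 0 and 0.9 in cell 1. Treated survivors have $Y=1$ in cell 0 and $Y=0$ in cell 1, and control outcomes do not depend on the cell. Then (4.1) says $\pi(0)/0.5\ge\pi(1)/0.9$. Since $\pi(1)\ge0.8$, the identified set for $\pi(0)$ shrinks from $[0,1/2]$ to $[4/9,1/2]$.

## 7 Discussion

The choice of covariates in a dominance bound is part of the assumption. Under monotonicity, the possibilities considered here are ordered as
$$L_{\rm some}\le L(V)\le L_{\rm int}\le L_{\rm all}\le R .$$
Reporting the largest bound after an unrestricted search over stratifications is justified, at the population level, by Assumption 6. That assumption is strong. It should be checked against (4.1), and if it is accepted it can give more than the search does.

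Three limitations remain. We prove sharpness of $L_{\rm some}$ only under an overlap condition. The confidence limit targets $L_{\rm int}$ rather than $L_{\rm all}$. Finally, we have not developed a sample test of (4.1) or rates for learning the best stratifications.

## Appendix A Proofs of theoretical results

### A.1 Proof of Proposition 2.1

Under Assumptions 1–3 the control survivors represent the always-survivors, so $\mathrm{SACE}=E(AY)/\bar\rho-\mu_0$. For any stratification $V$, Hoeffding's covariance identity gives
$$E(AY)=E(\rho_V\mu)+\int E\operatorname{cov}\{A,I(Y>y)\mid V\}\,dy .$$
Taking $V=W$ and using $E\{AI(Y>y)\mid W\}\le\min(\rho,H_y)$ gives (2.1). Assumption 4 says that the conditional covariance in the integral is nonnegative. By the law of total covariance, it equals the left side of (2.2). ∎

### A.2 Some lemmas

We use three known results.

- **Grüss's inequality.** Under any probability law, $|\operatorname{cov}(f,g)|\le\operatorname{osc}(f)\operatorname{osc}(g)/4$.
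- **Purification** (Dvoretzky et al., 1951). Let $W$ be atomless, let $b_1,\dots,b_k$ be nonnegative functions of $W$ summing to one, and let $f_1,\dots,f_m$ be integrable functions of $W$. Then there is a partition $B_1,\dots,B_k$ with $E(f_iI_{B_j})=E(f_ib_j)$ for all $i,j$.
- **Duality** (Kramkov and Xu, 2022, Theorem 3.2). For a square-integrable pair $(\rho,h)$, the maximum of $E(\xi_1\xi_2)-E(\rho h)$ over all couplings with $E\{(\rho,h)\mid\xi\}=\xi$ equals $\min_\Gamma E\varphi_\Gamma(\rho,h)$. Both extrema are attained.

**Lemma A1.** *For square-integrable $h$,*
$$J(h)=\sup_VE(\rho_Vh)-E(\rho h)\le\tfrac12\{\operatorname{sd}(\rho)\operatorname{sd}(h)-\operatorname{cov}(\rho,h)\},$$
*and the supremum may be restricted to finite stratifications.*

*Proof.* Each $V$ gives a feasible coupling $\xi=E\{(\rho,h)\mid V\}$, with $E(\xi_1\xi_2)=E(\rho_Vh)$. Conversely, take an optimal $\xi$. Its conditional expectations given increasingly fine finite partitions $\{K_j\}$ of the plane converge to it in $L^2$. Purify the weights $\Pr(\xi\in K_j\mid\rho,h)$ with respect to $1,\rho,h$. This gives finite stratifications whose values tend to the maximum.

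The inequality is trivial if either standard deviation is zero. Otherwise take the line through the means with slope $\lambda=\operatorname{sd}(h)/\operatorname{sd}(\rho)$. For this line,
$$\varphi_\Gamma(\rho,h)=\{h-Eh-\lambda(\rho-\bar\rho)\}^2/(4\lambda),\tag{A.1}$$
whose expectation is the stated bound. ∎

Say that an integrable function $c$ of $W$ *covers* a bounded function $h$ if
$$E(c\mid B)+\operatorname{cov}(\rho,h\mid B)\ge0\quad\text{for every subgroup }B.$$
The equivalence of (ii) and (iii) below is essentially Lemma 3.1 of Kramkov and Xu (2022). We include a proof.

**Lemma A2.** *The following are equivalent.*

*(i) $c$ covers $h$.*

*(ii) For all $w,w'$ in a set $\mathcal W_0$ of probability one, $c(w)\ge0$ and*
$$\sqrt{c(w)}+\sqrt{c(w')}\ge\sqrt{d_+},\qquad d=\{\rho(w')-\rho(w)\}\{h(w)-h(w')\}.$$

*(iii) $c\ge\varphi_\Gamma(\rho,h)$ almost surely for some increasing curve $\Gamma$.*

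*They imply $E(c\mid V)+\operatorname{cov}(\rho,h\mid V)\ge0$ for every $V$. In particular, $J(h)$ is the least mean of a cover of $h$, and Assumption 6 holds if and only if $c_y$ covers $H_y$ for every $y$.*

*Proof.* Assume (i). Let $\mathcal W_0$ be the preimage of the support of $(\rho,h,c)$. Applying (i) to preimages of shrinking balls gives $c\ge0$ on $\mathcal W_0$.

Now take $w,w'\in\mathcal W_0$ with $d>0$, and disjoint small balls around their images. Since $W$ is atomless, the preimages of the balls contain subgroups with probabilities in any ratio $\lambda:1-\lambda$. Apply (i) to their union and shrink the balls. This gives
$$\lambda c(w)+(1-\lambda)c(w')\ge\lambda(1-\lambda)d .$$
Dividing by $\lambda(1-\lambda)$ and minimizing over $\lambda$ yields (ii).

Assume (ii). Define the bounded nondecreasing function
$$\gamma(s)=\max\Big[\inf h,\ \sup_{w\in\mathcal W_0:\,\rho(w)<s}\Big\{h(w)-\frac{c(w)}{s-\rho(w)}\Big\}\Big].$$
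If $\rho(w)<s<\rho(w')$, then Cauchy–Schwarz and (ii) give
$$\frac{c(w)}{s-\rho(w)}+\frac{c(w')}{\rho(w')-s}\ge\frac{\{\sqrt{c(w)}+\sqrt{c(w')}\}^2}{\rho(w')-\rho(w)}\ge h(w)-h(w').$$
Hence $\gamma(s)\le h(w')+c(w')/\{\rho(w')-s\}$ whenever $\rho(w')>s$. Together with the definition of $\gamma$, this shows that $(s-\rho)\{h-\gamma(s)\}\le c$ on $\mathcal W_0$ for all $s$. The inequality extends to the one-sided limits of $\gamma$ and to values between them. Thus (iii) holds for the graph of $\gamma$ with its jumps filled in.

Assume (iii), and write $h_V=E(h\mid V)$. For $(s,t)\in\Gamma$,
$$E(c\mid V)\ge E\{(s-\rho)(h-t)\mid V\}=(s-\rho_V)(h_V-t)-\operatorname{cov}(\rho,h\mid V).$$
Take the supremum over a countable dense subset of $\Gamma$ and use $\varphi_\Gamma\ge0$. This proves the assertion for every $V$, and hence (i). ∎

Let $\bar H_y=EH_y$ and $y(t)=\inf\{y:\bar H_y\le t\}$, so that $y(t)>y$ exactly when $t<\bar H_y$. When $r$ exists, put $h_t(w)=\int_0^tr\{w,y(t')\}\,dt'$. Then
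$$H_y=h_{\bar H_y},\qquad h_0=0,\qquad h_1=1,\qquad\operatorname{osc}(h_t-h_{t'})\le\eta|t-t'|.\tag{A.2}$$

**Lemma A3.** *Let $\psi(w,t)$ and $C_t(w)$ be jointly measurable, with $t\in[0,1]$.*

*(a) Suppose that, for almost every $w$, $\psi(w,\cdot)$ is nondecreasing and 1-Lipschitz, with $\psi(w,0)=0$ and $\psi(w,1)=\rho(w)$. Then some compatible law has $c_y=\psi(W,H_y)-\rho H_y$.*

*(b) Suppose that, for almost every $w$, $C_t(w)$ is absolutely continuous in $t$, vanishes at $0$ and $1$, and satisfies $|\partial_tC_t|\le\min(\rho,1-\rho)\,r\{w,y(t)\}$. Then some compatible law has $c_y=C_{\bar H_y}$.*

*Proof.* It suffices to construct $(W,Y,A)$ with the observed law of $(W,Y)$ and with $E(A\mid W)=\rho$. The always-survivors can then be given the observed control outcome law conditional on $W$.

For (a), let $U$ be uniform and independent of $W$, and put $Y=\inf\{y:H_y\le U\}$. Draw $A=1$ with probability $\partial_t\psi(W,U)$, and integrate over $\{Y>y\}=\{U<H_y\}$.

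For (b), draw $U$ with conditional density $r\{W,y(t)\}$ and put $Y=y(U)$. Draw $A=1$ with probability $\rho+\partial_tC_t/r\{W,y(t)\}$ at $t=U$, and integrate over $\{U<\bar H_y\}$. ∎

### A.3 Proof of Theorem 3.1

(a) Apply Lemma A1 to $h=\pm\mu$, noting that $L(W)-L(\emptyset)=\operatorname{cov}(\rho,\mu)/\bar\rho$. This gives the extremes and their distance from $M$. For finite stratifications $V,V'$ with strata $B_j,B'_j$, purify the weights $\lambda I_{B_j}$ and $(1-\lambda)I_{B'_j}$ with respect to $1,\rho,\mu$. The resulting stratification has bound $\lambda L(V)+(1-\lambda)L(V')$, so all intermediate values occur.

(b) Validity follows from Proposition 2.1. For sharpness, fix a finite $V$ and let $C_t=-\operatorname{cov}(\rho,h_t\mid V)$. By (A.2) and Grüss's inequality, $C_t$ vanishes at both ends and is Lipschitz with constant $\epsilon\eta/4\le\kappa$. Lemma A3(b) gives a compatible law with equality in (2.2), and its SACE is $L(V)$.

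Lemma A3(a) with $\psi=\min(\rho,t)$ gives a compatible law with $c_y=\bar c_y$, and its SACE is $R$. This law also satisfies (2.2), because $\bar c_y$ is the largest possible value of $c_y$. Mixtures of the two laws attain all of $[L(V),R]$. Finally let $L(V)$ tend to $L_{\rm some}$. ∎

### A.4 Proof of Theorem 4.1

*Compatibility.* If Assumption 6 holds, then $\bar c_y\ge c_y$ covers $H_y$, which is (4.1) by Lemma A2. Conversely, under (4.1) the law with $c_y=\bar c_y$ satisfies Assumption 6 and attains $R$.

*The identified set is a compact interval.* A compatible law matters only through $s=E(A\mid W,Y)$. The restrictions on $s$ are $0\le s\le1$, $E(s\mid W)=\rho$, and
$$E\big[sI_B\{I(Y>y)-E(H_y\mid B)\}\big]\ge0\quad\text{for all }B\text{ and }y.$$
They define a closed, bounded, convex subset of $L^2$, which is weakly compact. The SACE is a continuous affine function of $s$, so its range is a compact interval.

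*Every law has $\mathrm{SACE}\ge L_{\rm all}$.* Take a compatible law that satisfies Assumption 6. For each rational $x$, Lemma A2 gives a curve with $\varphi_{\Gamma_x}(\rho,H_x)\le c_x\le\bar c_x$. This family is admissible. Since $-\rho\le A-\rho\le1-\rho$,
$$c_y-c_x=E\big[(A-\rho)\{I(Y>y)-I(Y>x)\}\mid W\big]\ge-\chi_\rho(H_y-H_x).$$
Hence $c_y\ge c_y^{\boldsymbol\Gamma}$, and (2.1) gives the claim.

*Every admissible family comes from a law.* Given an admissible $\boldsymbol\Gamma$, put
$$\psi(W,t)=\sup_{x\in\mathbb Q}\big\{\rho H_x+\varphi_{\Gamma_x}(\rho,H_x)-(H_x-t)_+\big\}.$$
This function is nondecreasing and 1-Lipschitz in $t$. Admissibility gives $\psi\le\min(\rho,t)$. Letting $x\to\infty$ gives $\psi(W,0)\ge0$, and letting $x\to-\infty$ gives $\psi(W,1)\ge\rho$. Lemma A3(a) therefore provides a compatible law with
$$c_y=\psi(W,H_y)-\rho H_y=c_y^{\boldsymbol\Gamma}.$$
For rational $y$, the term $x=y$ shows that $c_y\ge\varphi_{\Gamma_y}(\rho,H_y)$. Dominance thus holds in every subgroup at rational thresholds, and at all thresholds by right-continuity.

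It follows that $L_{\rm all}$ is the lower endpoint. The family obtained from a minimizing law attains the infimum in (4.2).

Finally, $Ec_y$ is nonnegative and right-continuous under Assumption 6. So $L_{\rm all}=L(W)$ exactly when the zero function covers every $H_y$. By Lemma A2(ii), this is the stated ordering condition. ∎

### A.5 Proof of Theorem 4.2

By Hoeffding's identity and Lemma A1,
$$\bar\rho\{L(V)-L(W)\}=\int E\{(\rho_V-\rho)H_y\}\,dy\le\int J(H_y)\,dy .$$
Under Assumption 6, Lemma A2 gives $Ec_y\ge J(H_y)$. This proves (4.3).

For (4.4), we interpolate optimal covers between well-separated thresholds. If $\epsilon\eta=0$, take $c_y=0$. Otherwise put $\theta=4\epsilon\eta/\kappa$ and $m(t)=\min(t,1-t)$. Use the grid formed by the points $\frac12(1+\theta)^{-j}$ and $1-\frac12(1+\theta)^{-j}$, $j\ge0$. Consecutive grid points $t_1<t_2$, with $\Delta=t_2-t_1$, satisfy
$$\min_im(t_i)=\Delta/\theta,\qquad\max_im(t_i)=(1+1/\theta)\Delta .\tag{A.3}$$

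At each grid point $t$, choose a cover $C_t$ of $h_t$ with mean $J(h_t)$. By (A.2), $\operatorname{osc}h_t\le\eta m(t)$. Truncating $C_t$ at $\epsilon\eta m(t)$ therefore preserves condition (ii) of Lemma A2, so we may assume $0\le C_t\le\epsilon\eta m(t)$. For $t=(1-\lambda)t_1+\lambda t_2$, define
$$C_t=(1-\lambda)C_{t_1}+\lambda C_{t_2}+e_t,\qquad e_t=\tfrac12\epsilon\eta\Delta\lambda(1-\lambda).$$

*$C_t$ covers $h_t$.* The interpolation error of $h_t$ is $(1-\lambda)(h_t-h_{t_1})+\lambda(h_t-h_{t_2})$. Its oscillation is at most $2\eta\Delta\lambda(1-\lambda)$. By Grüss's inequality, its covariance with $\rho$ in any subgroup is at least $-e_t$. Adding this to the covering inequalities at $t_1$ and $t_2$, weighted by $1-\lambda$ and $\lambda$, proves the claim.

*$C_t$ comes from a law.* It tends to zero at both ends of $[0,1]$. By (A.3),
$$|\partial_tC_t|\le\epsilon\eta(1+1/\theta)+\tfrac12\epsilon\eta=\tfrac32\epsilon\eta+\tfrac14\kappa\le\kappa .$$
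Lemma A3(b) gives a compatible law with $c_y=C_{\bar H_y}$. This law satisfies Assumption 6, so (4.1) holds.

*$C_t$ is nearly optimal.* Adding the constant $\epsilon\eta|t-t_i|/4$ to a cover of $h_t$ gives a cover of $h_{t_i}$. Hence $(1-\lambda)J(h_{t_1})+\lambda J(h_{t_2})\le J(h_t)+e_t$. Using (A.3) again,
$$EC_t-J(h_t)\le2e_t\le\tfrac14\epsilon\eta\Delta\le(\epsilon\eta)^2m(t)/\kappa .$$
Set $t=\bar H_y$, integrate, and use $\int m(\bar H_y)\,dy=D$. ∎

### A.6 Proof of Theorem 4.3

If $a=0$, take $c_y=0$. Otherwise put $\hat a=a/|a|$.

Consider $h=Eh+\beta^\top X$ with $\beta\ne0$, and put $\hat\beta=\beta/|\beta|$. Stratify on $V=(\hat a+\hat\beta)^\top X$. Linearity of the conditional means gives
$$E(\rho_Vh)-E(\rho h)=\tfrac12(|a||\beta|-a^\top\beta),$$
including when $\hat a+\hat\beta=0$. Thus the inequality in Lemma A1 is an equality, as in the elliptical example of Kramkov and Xu (2022). Taking $h=\pm\mu$ gives the extremes of $L(V)$. Taking $h=H_y$ and integrating gives the formula for $L_{\rm int}$.

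It remains to realize the optimal covers at all thresholds at once. By (A.1) they equal $|a|g(\beta)/4$, where
$$g(\beta)=|\beta|\{(\hat a-\hat\beta)^\top X\}^2,\qquad g(0)=0 .$$
We claim that $g$ is Lipschitz with constant $4|X|^2$. By scaling, take $|X|=1$. With $p=\hat a^\top X$ and $q=\hat\beta^\top X$,
$$\nabla g=(p-q)^2\hat\beta-2(p-q)(X-q\hat\beta).$$
The two terms are orthogonal and $|p-q|\le1+|q|$, so
$$|\nabla g|^2=(p-q)^2\{(p-q)^2+4(1-q^2)\}\le(1+|q|)^3(5-3|q|)\le16 .$$
Since $g$ is continuous at zero, the claim follows.

Now $h_t=t+\beta_t^\top X$, where $\beta_t=\int_0^tb\{y(t')\}\,dt'$ and $\beta_0=\beta_1=0$. The function $C_t=|a|g(\beta_t)/4$ is absolutely continuous, vanishes at both ends, and satisfies
$$|\partial_tC_t|\le|a|\,|X|^2\,|b\{y(t)\}| .$$
By (4.6) and Lemma A3(b), some compatible law has $c_y=C_{\bar H_y}$. It satisfies Assumption 6 and attains $L_{\rm int}$. ∎

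### A.7 Proof of Theorem 4.4

The proof of Theorem 4.1 concerns only a triple $(W,Y,A)$ with a given law of $(W,Y)$ and a given $E(A\mid W)$. It therefore applies to the survivors of each arm, with $A=I(G=g_0)$. Any compatible law that satisfies Assumption 6 thus has $\pi\in\Pi$, and its always-survivor mean in arm $z$ lies in $[l_z(\pi),u_z(\pi)]$.

Conversely, take $\pi\in\Pi$ and one value in each interval. In each arm, choose a triple that attains the value. Given $W=w$, draw $G$ with probabilities
$$\pi(w),\qquad P_{1\cdot1w}-\pi(w),\qquad P_{1\cdot0w}-\pi(w),\qquad 1-P_{1\cdot1w}-P_{1\cdot0w}+\pi(w),$$
which are nonnegative by (4.7). Draw each defined $Y(z)$ independently from the law of $Y$ given $(W,A)$ in the triple for arm $z$. The resulting law is compatible. It satisfies Assumption 6 because each dominance inequality involves only one arm.

All restrictions are linear in the pair of functions $s_z=\Pr(G=g_0\mid W,Y,Z=z,S=1)$. The SACE is a ratio of linear functions of this pair, with positive denominator. Its range over a convex set is an interval. ∎

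### A.8 Proofs of Proposition 5.1 and Theorem 5.1

*Proof of Proposition 5.1.* Fix $P\in\mathcal P$ and $\delta>0$. Partition the covariate space into finitely many cells of probability at most $\delta$, on each of which the law of $G$ given $W$ varies by at most $\delta$ in total variation. Independently for each cell, draw one label from the law of $G$ in that cell.

Let $P^*$ assign this stratum to the whole cell. It retains the law of $W$ and a fixed version of the outcome law given $(W,G)$. Under $P^*$, $G$ is a function of $W$, so dominance given $W$ holds.

Under $P^*$, the numerators and denominators of the SACE and of $\bar\rho$ are sums of independent cell contributions. Each has variance at most $\delta$ and mean within $\delta$ of its value under $P$. As $\delta\to0$, the SACE under $P^*$ therefore converges in probability to that under $P$, and $P^*\in\mathcal P$ with probability tending to one.

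With probability at least $1-n^2\delta$, no two sampled subjects share a cell, and their labels are then independent. Averaged over labels, the law of the sample is thus within $(n^2+n)\delta$ in total variation of its law under $P$. Letting $\delta\to0$ gives $P(\hat L\le\mathrm{SACE}+t)\ge1-\alpha$ for every $t>0$. Now let $t\downarrow0$. ∎

*Proof of Theorem 5.1.* For a stratum $B$, let $q_B=EI_B$, and let $n_B$ be its number of treated survivors. Its probability among control survivors is $\omega_B=E(\rho I_B)/\bar\rho\le q_B/\bar\rho$. With sums over the strata of $V_y$, put
$$T=\int_0^1\sum_B\omega_BE(H_y\mid B)\,dy-\mu_0 .$$
The sum equals $E(\rho_{V_y}H_y)/\bar\rho$, so $T\le L_{\rm int}\le\mathrm{SACE}$ by Lemma A1 and (4.3). Define $T_1$ by replacing $E(H_y\mid B)$ with the value of $\hat H_y$ on $B$. Define $T_2\le T$ by deleting from $T$ the strata with $n_B=0$.

Given the treated sample, $\hat L_{\rm int}-T_1$ has mean zero and variance at most $1/n_0$. Next condition on the treated covariates and apply Jensen's inequality in $y$. Since $I(n_B>0)/n_B\le2/(n_B+1)$ and $\mathbb E(n_B+1)^{-1}\le1/(n_1q_B)$,
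$$\mathbb E(T_1-T_2)^2\le\int_0^1\sum_B\omega_B^2\,\mathbb E\frac{I(n_B>0)}{4n_B}\,dy\le\int_0^1\sum_B\frac{\omega_B^2}{2n_1q_B}\,dy\le\frac1{2\bar\rho n_1}.$$
Thus $\mathbb E(\hat L_{\rm int}-T_2)^2\le v_n$. This proves the first assertion, and Markov's inequality gives the confidence limit.

With at most $k$ strata, $q_B(1-q_B)^{n_1}\le1/n_1$ gives $\mathbb E(T-T_2)\le k/(\bar\rho n_1)$. It remains to arrange that $L_{\rm int}-T\le1/(\bar\rho k^2)$.

Fix $y$, and take a finite $V$ that nearly maximizes $E(\rho_VH_y)$. Merging two strata whose means of $\rho$ and $H_y$ are oppositely ordered increases this value. We may therefore assume that the two means are ordered alike. Now merge strata according to which of $k$ equal subintervals of $[0,2]$ contains the sum of their two means. Within a merged group, the two means have oscillations summing to at most $2/k$. By Grüss's inequality, the loss is at most $1/(4k^2)$.

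Finally, $|E\{\rho_V(H_y-H_{y'})\}|\le|\bar H_y-\bar H_{y'}|$ for every $V$. Split $[0,1]$ into finitely many intervals on each of which $\bar H_y$ varies by at most $1/(4k^2)$, and use one stratification on each. This costs at most a further $1/(2k^2)$. Choosing the initial stratifications within $1/(4k^2)$ of optimal gives the required bound. ∎
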